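# On Fair Epsilon Nets and Geometric Hitting Sets: A First-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair $\varepsilon$-net meets every heavy range of a range space and contains each demographic group in a prescribed proportion. Dehghankar, Sintos, and Asudeh constructed small fair nets and used them to approximate fair geometric hitting sets. Zhou, Zhao, Cai, and Zhang later removed a logarithmic factor from the randomized bounds.

We give a simpler proof of these bounds, in their stronger form. It computes the mean of one nonnegative random variable, uses no concentration inequality, and does not assume the classical $\varepsilon$-net theorem. Let the VC dimension be at most $d$, and let the prescribed proportions be the weights of the groups. For every $N\ge \frac2\varepsilon\big(d\ln\frac{16}\varepsilon+\ln\frac1\varphi\big)$ such that a fair set of size $N$ exists, sampling finds a fair $\varepsilon$-net of size $N$ in linear time, with probability at least $1-\varphi$. An $O(d\log \mathsf{OPT}+\log\frac1\varphi)$-approximation for fair hitting sets follows, provided the groups have enough points to supply the output. The same identity recovers the known deterministic constructions for unweighted inputs whose total size and group sizes are powers of two.

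## 1 Introduction

### 1.1 Motivation

An $\varepsilon$-net is a small part of a dataset that contains an answer to every query with many answers. When the records belong to demographic groups, one may also want each group to receive its share of the net.

**Example 1.** A directory lists clinics, of which half are urban, a quarter suburban, and a quarter rural. A map application stores a small subset. It must display a clinic in every rectangle that contains 5% of the directory, and the subset must respect the ratio $2:1:1$. Sampling each group separately gets the ratio right. However, the sampled points are then not identically distributed, so the classical $\varepsilon$-net theorem [7] does not apply as stated.

Two ways around this obstacle are known. Dehghankar, Sintos, and Asudeh [5], who introduced the problem, apply the classical theorem to an unconstrained sample. They control each of the $k$ groups by a Chernoff bound, take a union bound, and enlarge the sample until it is fair. This costs a factor $\log(k/\varphi)$, where $\varphi$ is the failure probability.

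Zhou, Zhao, Cai, and Zhang [16] avoid that factor by sampling each group separately and redoing the double-sampling proof. Their argument has three stages: a Chernoff bound for a second sample, a comparison of the failure event with an auxiliary event, and a union bound for the auxiliary event.

### 1.2 Technical Contributions

We analyze the sampler of [16] with the identity

$$
2^{-N}\sum_{\sigma\in\{-1,1\}^N}\ \prod_{i=1}^N(1+\sigma_i u_i)=1. \tag{1}
$$

It gives the mean of a nonnegative random variable whose conditional mean is exponentially large whenever the sample fails. This one comparison (Lemma 2) replaces the three stages above. Its only outside ingredient is the Sauer–Shelah lemma, and it contains the classical $\varepsilon$-net theorem as a special case.

The main result is Theorem 3, the randomized fair-net theorem. The fair hitting-set theorem follows by linear programming. We also use (1) to prove both deterministic theorems of [5] with one algorithm, which needs neither a partition tree nor an intermediate $\varepsilon$-sample.

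| Problem | Hypothesis | Here | In [5] |
|---|---|---|---|
| Fair net, randomized, weighted | Demographic parity; feasible output size | Theorem 3 | Theorem 7 |
| Fair net, randomized, unweighted | Demographic parity | Corollary 4 | Theorem 6 |
| Fair net, deterministic, unweighted | Demographic parity; sizes are powers of two | Theorem 7 | Theorems 13, 17 |
| Fair hitting set and fair net, custom ratios | A solution exists; feasible output size | Theorem 8, Corollary 9 | Theorems 22, 19 |

*Table 1: The results reproved here. Numbers refer to the arXiv version of [5].*

The randomized algorithms and their asymptotic bounds are those of [16]; our contribution is the proof. Exponential moments of a double sample have precedents in learning theory, which we discuss in §6.

### 1.3 Paper Organization

Sections 2 and 3 fix the terminology, tools, and assumptions. Section 4 constructs fair nets, and §4.1 contains the whole proof of the main result. Section 5 treats hitting sets, and Section 6 discusses earlier work.

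## 2 Preliminaries

### 2.1 Notations

Let $X$ be a set of $n$ points and $\mathcal R$ a family of $m\ge1$ subsets of $X$, called *ranges*. The *traces* on $Y\subseteq X$ are the members of $\mathcal R_{|Y}=\{R\cap Y:R\in\mathcal R\}$. We assume that the VC dimension is at most an integer $d\ge1$. That is, no set $Y$ of more than $d$ points has $2^{|Y|}$ traces.

Each point has one of $k\le n$ colors, and $Y_c$ denotes the points of color $c$ in $Y$. *Weights* are a probability distribution $w$ on $X$. The *unweighted* case is that of uniform $w$.

Running times count arithmetic operations and random numbers at unit cost. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

### 2.2 Definitions

Let $\varepsilon\in(0,1]$. A set is an *$\varepsilon$-net* if it meets every range $R$ with $w(R)\ge\varepsilon$. It is a *hitting set* if it meets every range.

We are given rational ratios $\tau_c\ge0$ with sum $1$, written over their least common denominator $q$. A set $S\subseteq X$ is *fair* if $|S_c|=\tau_c|S|$ for every color $c$. *Demographic parity* (DP) is the case $\tau_c=w(X_c)$. Arbitrary ratios are called *custom ratios*.

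An integer $N\ge1$ is *feasible* if a fair set of size $N$ exists. Equivalently, $q$ divides $N$ and $\tau_cN\le|X_c|$ for all $c$.

## 3 Background

**Lemma 1** (Sauer [11], Shelah [12]). *For every $Y\subseteq X$, we have $|\mathcal R_{|Y}|\le\sum_{j\le d}\binom{|Y|}{j}$.*

For $0<t\le1$, the binomial theorem turns this into

$$
|\mathcal R_{|Y}|\le t^{-d}(1+t)^{|Y|}\le t^{-d}e^{t|Y|}. \tag{2}
$$

**Assumptions.** Each of our theorems lists its own hypotheses. For comparison, [5] assumes that $n$ and all $|X_c|$ are powers of two. It also assumes that $\tau_c\Lambda\ge1$ for all $c$, where

$$
\Lambda=\max\Big\{\frac4\varepsilon\log\frac8\varphi,\ \frac{8d}\varepsilon\log\frac{16}\varepsilon\Big\}
$$

is the size of its initial sample. For unweighted DP, these assumptions give $q=\max_c1/\tau_c\le\Lambda$. In addition, its sampling algorithm outputs a fair set of size $(1+2\ln\frac{2k}\varphi)\Lambda$, so it implicitly needs that size to be feasible. Feasibility is an explicit hypothesis in [16].

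Some such hypothesis is unavoidable for weighted inputs. Take groups of sizes $2,2,4$ and weights $\frac12,\frac14,\frac14$, with each weight spread evenly over its group. If the ranges are the singletons, the only $\frac1{16}$-net is $X$, which violates DP.

## 4 Fair $\varepsilon$-nets

### 4.1 A Monte-Carlo Algorithm for Demographic Parity

Fix $\varphi\in(0,1)$ and put

$$
\lambda=\frac2\varepsilon\Big(d\ln\frac{16}\varepsilon+\ln\frac1\varphi\Big).
$$

**Algorithm** (from [16]). The input includes a feasible $N\ge\lambda$. For each color $c$ with $\tau_c>0$, draw $\tau_cN$ points from $X_c$, choosing $p$ with probability $w(p)/\tau_c$. All draws are independent. Replace repeated points by unused points of the same color, and return the resulting set.

**Correctness and runtime analysis.** The main lemma does not mention colors.

**Lemma 2.** *Let $x_1,\dots,x_N$ be independent random points of $X$ whose distributions have average $w$. The probability that they do not form an $\varepsilon$-net is at most $(16/\varepsilon)^d e^{-\varepsilon N/2}$.*

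*Proof.* Let $y=(y_1,\dots,y_N)$ be an independent copy of $x=(x_1,\dots,x_N)$, and let $Y$ be the set of points occurring in $x$ or $y$. Define

$$
F=\sum_{T\in\mathcal R_{|Y}}\ \prod_{i=1}^N\big(1+\mathbf 1_T(y_i)-\mathbf 1_T(x_i)\big).
$$

Every factor is nonnegative.

Swapping $x_i$ with $y_i$ changes neither the joint distribution nor $Y$, and it turns the $i$-th factor from $1+u$ into $1-u$. By (1), each product averages to $1$ over the $2^N$ sets of swaps. Hence, by (2) with $t=\varepsilon/16$,

$$
\mathbb E F=\mathbb E|\mathcal R_{|Y}|\le(16/\varepsilon)^d e^{\varepsilon N/8}.
$$

Now fix an $x$ that misses a range $R$ with $w(R)\ge\varepsilon$. Keep only the term $T=R\cap Y$. Since $1+p\ge2^p$ on $[0,1]$,

$$
\mathbb E[F\mid x]\ \ge\ \prod_{i=1}^N\big(1+\mathbb P(y_i\in R)\big)\ \ge\ 2^{Nw(R)}\ \ge\ 2^{\varepsilon N}.
$$

The failure probability is therefore at most $2^{-\varepsilon N}\,\mathbb EF$. The lemma follows because $\ln2-\frac18>\frac12$. ∎

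**Theorem 3.** *Consider a weighted range space with $n$ points, VC dimension at most $d$, and DP ratios. For every feasible $N\ge\lambda$, the algorithm returns a fair set of exactly $N$ points in $O(n)$ time. This set is an $\varepsilon$-net with probability at least $1-\varphi$.*

*Proof.* Feasibility provides enough unused points, so the output has exactly $\tau_cN$ points of color $c$. A point $p\in X_c$ is drawn $\tau_cN\cdot w(p)/\tau_c=Nw(p)$ times in expectation. Thus the $N$ distributions have average $w$. The output contains every drawn point, so Lemma 2 bounds the failure probability by $(16/\varepsilon)^de^{-\varepsilon\lambda/2}=\varphi$.

After linear preprocessing, the alias method [15] performs each of the $N\le n$ draws in constant time. One pass over $X$ replaces the repetitions. ∎

**Corollary 4.** *For unweighted DP, a fair set of size less than $\lambda+q$ that is an $\varepsilon$-net with probability at least $1-\varphi$ can be found in $O(n)$ time.*

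*Proof.* If $\lambda>n$, return $X$. Otherwise let $N$ be the least multiple of $q$ with $N\ge\lambda$. Since $q$ divides $n$, we have $N\le n$. Then $\tau_cN\le|X_c|$ for all $c$, and Theorem 3 applies. ∎

**Comparison with [5].** We have $\lambda\le\Lambda$. Under the assumptions of [5], Corollary 4 therefore gives size

$$
\lambda+q\le2\Lambda=O\Big(\frac1\varepsilon\max\Big\{\log\frac1\varphi,\ d\log\frac1\varepsilon\Big\}\Big).
$$

This is [5, Theorem 6] without its factor $\log(k/\varphi)$. In the weighted case, whenever the algorithm of [5] can produce its output, the size of that output is feasible and at least $\lambda$. The least feasible $N\ge\lambda$ then exists and is no larger, which gives [5, Theorem 7].

### 4.2 A Deterministic Algorithm for Demographic Parity

In this subsection the input is unweighted, the ratios are DP, and $n$ and all $|X_c|$ are powers of two. As in [5], we repeatedly pair points of the same color and keep one point of each pair. The product in (1) decides which one.

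**Lemma 5.** *Let $Y\subseteq X$ be divided into pairs, and let $0<\theta\le\frac12$. Given the $M$ traces on $Y$, one can choose in $O(|Y|M)$ time a set $Y'$ with one point from each pair such that every range $R$ satisfies*

$$
2|R\cap Y'|\ge(1-\theta)|R\cap Y|-\frac{\ln M}\theta .
$$

*Proof.* Write $x_i$ for the point kept from pair $i$ and $y_i$ for the other point. Put $u_i(T)=\mathbf 1_T(y_i)-\mathbf 1_T(x_i)$. Decide the pairs one at a time, maintaining the products in

$$
\sum_{T\in\mathcal R_{|Y}}\ \prod_{i\text{ decided}}\big(1+\theta u_i(T)\big).
$$

This sum starts at $M$. The two choices for the next pair average to its current value, so we can always choose without increasing it. Each decision takes $O(M)$ time.

At the end, every product is at most $M$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get

$$
\ln M\ge\theta\sum_iu_i(R)-\theta^2\sum_iu_i(R)^2\ge\theta\big(|R\cap Y|-2|R\cap Y'|\big)-\theta^2|R\cap Y|.
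$$

Dividing by $\theta$ proves the lemma. ∎

**Algorithm.** Define

$$
\theta(b)=\sqrt{\frac{d\ln(2b)}{\varepsilon b}}.
$$

Let $N$ be the least power of two with $N\ge q$ and $\theta(N)\le\frac1{70}$. Then $N=O(q+\frac d\varepsilon\log\frac d\varepsilon)$, and also $N\ge d$ and $\ln(2N)\ge2$. Let $B$ be the power of two in $[d^2N,2d^2N)$.

List $X$ color by color. While the list has more than $N$ points, perform rounds $j=0,1,\dots$ as follows.

1. The list has length $s_j=n/2^j$. Cut it into consecutive blocks of length $b_j=\min\{s_j,\,2^{\lfloor j/(2d)\rfloor}B\}$.
2. In each block, pair consecutive points and apply Lemma 5 with $\theta_j=\theta(b_j)$.
3. Retain the chosen points in their current order.

Return the final list.

**Correctness and runtime analysis.**

**Lemma 6.** *The output is a fair $\varepsilon$-net of size at most $N$.*

*Proof.* Suppose that round $j$ starts with $\tau_cs_j$ consecutive points of each color $c$. These numbers are even, because $2q$ divides $s_j$. Every pair thus has a single color, and each color is halved exactly. Fairness follows by induction.

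We next bound the parameters $\theta_j$. For $b\ge N$ and $u\ge1$,

$$
\ln(2ub)\le(1+\tfrac12\ln u)\ln(2b)\le\sqrt u\,\ln(2b),
$$

so $\theta(ub)\le u^{-1/4}\theta(b)$. Since $d\le N$, we also have $\theta(B)\le\theta(d^2N)\le2\theta(N)/d$. Each $b_j$ has the form $2^iN$ or $2^iB$ with $i\ge0$. A given $i$ arises at most once from the first term of the minimum and at most $2d$ times from the second. As $\sum_{i\ge0}2^{-i/4}<7$,

$$
\sum_j\theta_j<7\big(\theta(N)+2d\,\theta(B)\big)\le35\,\theta(N)\le\tfrac12. \tag{3}
$$

In particular, Lemma 5 applies in every round.

Fix a range $R$ with $|R|\ge\varepsilon n$. Let $\rho_j$ be the fraction of the list that lies in $R$ after $j$ rounds. By Lemma 1, a block of length $b_j$ has at most $(2b_j)^d$ traces. Summing Lemma 5 over the blocks gives

$$
\rho_{j+1}\ge(1-\theta_j)\rho_j-\frac{d\ln(2b_j)}{\theta_jb_j}=(1-\theta_j)\rho_j-\varepsilon\theta_j .
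$$

By induction, $\rho_j\ge\varepsilon\big(1-2\sum_{i<j}\theta_i\big)$. This is positive by (3), so the output meets $R$. ∎

**Theorem 7.** *Consider an unweighted range space with VC dimension at most $d$ and DP ratios, in which $n$ and all $|X_c|$ are powers of two. A fair $\varepsilon$-net of size at most $N=O(q+\frac d\varepsilon\log\frac d\varepsilon)$ can be computed deterministically in*

1. *$O(nm)$ time, if the ranges are given by their incidence matrix;*
2. *$O\big(n(2edN)^d\big)$ time, if the traces on any set $Y$ can be listed in $O(|Y|\,|\mathcal R_{|Y}|)$ time.*

*Proof.* Lemma 6 gives correctness. In the first model, radix sorting lists the distinct traces on a block in $O(b_jm)$ time. Round $j$ then costs $O(s_jm)$, and $\sum_js_j\le2n$.

In the second model, (2) with $t=d/b_j$ shows that a block has at most $(eb_j/d)^d\le2^{j/2}(2edN)^d$ traces. Round $j$ costs $O\big(n2^{-j/2}(2edN)^d\big)$, and these costs form a geometric series. ∎

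**Comparison with [5].** Under the assumptions of [5], with $\varphi$ constant, we have $q=O(\frac d\varepsilon\log\frac1\varepsilon)$. The net then has size $O(\frac d\varepsilon\log\frac d\varepsilon)$. The first time bound improves the $O(nm\log n)$ of [5, Theorem 13].

The second model charges a halving step the number of points times the number of traces, as [5] does. Since $C^d=O(d^d)$ for every constant $C$, our bound is $O\big(n\,d^{3d}\varepsilon^{-d}\log^d\frac d\varepsilon\big)$. This gives [5, Theorem 17] with $\varepsilon^{-d}$ in place of $\varepsilon^{-2d}$.

## 5 Fair Geometric Hitting Set

We now allow custom ratios. Suppose that a fair hitting set exists, and let $\mathsf{OPT}$ be the smallest size of one. Write $\mathcal M(n,m+k)$ for the time needed to solve a linear program with $O(n)$ variables in $[0,1]$ and $O(m+k)$ further constraints.

**Algorithm** (following [5, 16]). Write $z(A)=\sum_{p\in A}z_p$, and solve

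$$
\min z(X)\quad\text{subject to}\quad z(R)\ge1\ \ (R\in\mathcal R),\qquad z(X_c)=\tau_c\,z(X)\ \ \text{for all }c,\qquad z\in[0,1]^X .
$$

Let $z$ be an optimal solution and $f=z(X)$. Let $N$ be the least multiple of $q$ with

$$
N\ge2f\big(d\ln(16f)+\ln\tfrac1\varphi\big).
$$

Run the algorithm of §4.1 with $w=z/f$, $\varepsilon=1/f$, and this $N$.

**Theorem 8.** *Suppose that the VC dimension is at most $d$, a fair hitting set exists, and $N$ is feasible. In $O(nm+\mathcal M(n,m+k))$ time, the algorithm returns a fair set of size less than*

$$
\Big(1+2d\ln(16\,\mathsf{OPT})+2\ln\frac1\varphi\Big)\mathsf{OPT}.
$$

*This set hits every range with probability at least $1-\varphi$.*

*Proof.* The indicator of an optimal fair hitting set satisfies the constraints, so $1\le f\le\mathsf{OPT}$. The constraints say that the ratios are DP for $w$ and that every range has weight at least $\varepsilon$. Theorem 3 therefore gives fairness and the success probability.

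The size of any fair set is a multiple of $q$, so $q\le\mathsf{OPT}$. The size bound now follows from $N<q+2f\big(d\ln(16f)+\ln\frac1\varphi\big)$. Writing down the program takes $O(nm)$ time, and sampling takes $O(n)$ time. ∎

The algorithm of [5] solves an equivalent program and uses the same $\varepsilon$. As in §4.1, whenever it can produce its output, our $N$ is feasible and no larger. We thus obtain [5, Theorem 22] without its factor $\log(k/\varphi)$.

**Corollary 9.** *Under custom ratios, suppose that some range has weight at least $\varepsilon$ and that a fair $\varepsilon$-net exists. Run the algorithm on the ranges of weight at least $\varepsilon$, and suppose that its $N$ is feasible. Then the bounds of Theorem 8 hold for fair $\varepsilon$-nets, with $\mathsf{OPT}$ the smallest size of a nonempty fair $\varepsilon$-net.*

*Proof.* The $\varepsilon$-nets are exactly the hitting sets of this subfamily, whose VC dimension is at most $d$. ∎

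## 6 Related Work

**Fair nets.** The problems, the fair linear program, and the use of same-color pairs come from [5]. The stratified sampler and the removal of the factor $\log(k/\varphi)$ come from [16], whose Lemma III.2 is the closest counterpart of our Lemma 2. That lemma bounds the failure probability by $2(2eN/d)^d2^{-\varepsilon N/2}$. For $2N\ge d$, taking $t=d/(2N)$ in our proof gives $(2eN/d)^d2^{-\varepsilon N}$. We do not revisit the fair $\varepsilon$-samples of [5] or its bound for general set systems.

**Double sampling.** The second sample and its symmetry go back to Vapnik and Chervonenkis [14], and were applied to nets by Haussler and Welzl [7]. Catoni [2] proved VC bounds for independent, non-identically distributed points by averaging exponential moments over swaps. Steinke and Zakynthinou [13, §5.2], and then Hellström and Durisi [8], used an exponential moment with parameter $\ln2$ for learners that make no training errors. Lemma 2 belongs to this family of arguments, and we do not claim the inequality as new in substance. What we add is the short direct derivation: the product has swap average exactly $1$, and its conditional mean is a product of numbers $1+p$.

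**Derandomization and rounding.** Lemma 5 is an instance of the method of conditional expectations [10]. Halving within small blocks adapts the constructions of Chazelle and Matoušek [4]; see also [3]. Error bounds that depend on the weight of a range, and the resulting $\varepsilon^{-d}$ dependence in the time for ordinary nets, are due to Brönnimann, Chazelle, and Matoušek [1]. Rounding a hitting-set program by a weighted net is due to Long [9] and to Even, Rawitz, and Shahar [6].

## 7 Conclusion

A double-sampling argument only needs each point to be exchangeable with its own copy, so points may be drawn from different groups at no cost. Identity (1) reduces that argument to a first-moment computation. At feasible sizes, this proves the randomized fair-net and fair hitting-set theorems. For unweighted inputs whose sizes are powers of two, the same product also gives the deterministic constructions.
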